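# A Filtered Outer Approximation Method for Decentralized Optimization with Sampled Constraints and Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyhedral methods for bilevel optimization turn the lower-level problem into a constraint and represent it by a bounded number of cuts. We study what this bound costs when the cuts are sampled. Consider a convex program in $d$ variables with a known objective and jointly feasible random constraints. The goal is a relaxation whose minimizer violates at most an $\epsilon$-fraction of the constraints. Keeping every cut achieves this with $\mathcal O(d/\epsilon)$ samples and equally large storage. We give a **F**iltered **O**uter **A**pproximation **M**ethod (FOAM) that uses $\mathcal O(d^2/\epsilon)$ samples in expectation and never stores more than $\mathcal O(d^3)$ cuts, however small $\epsilon$ is. It solves its small relaxations exactly and needs no smoothness, margin or nondegeneracy condition. On a network, its samples are split evenly among heterogeneous agents. We also show that the extra factor $d$ is necessary for methods that return the minimizer over a subset of their stored samples. For any storage cap and all sufficiently small $\epsilon$, every such method needs $\Omega(d^2/\epsilon)$ samples, already on linear programs.

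## 1 Introduction

A bilevel problem can be relaxed to a single-level problem by requiring the lower-level (LL) variable to be close to an estimate of the LL solution. Jiao et al. [2023] approximate this constraint by cutting planes. The SPAM algorithm of Anonymous [2023] carries the idea to stochastic, composite and decentralized problems. Each agent generates cuts from random data, removes inactive cuts, and holds fewer than $M$ of them.

The convergence theorem for SPAM concerns the iterations after the cuts have been frozen. It does not say how well the frozen polytope enforces the LL constraint, how large $M$ must be, or how much data is needed to build the polytope. We study these questions through the problem

$$\min_{z\in Z}\ F(z)\quad\text{s.t.}\quad h(z;\zeta)\le 0\ \text{ for almost every sample }\zeta\text{ of every agent}.\tag{1}$$

In the bilevel application, $z=(\mathbf x,\mathbf y)$ and $h(z;\zeta)$ is the LL residual computed from $\zeta$, minus its tolerance. As in the source paper, we then assume that the residual is convex. We call each sampled constraint a *cut*. It is a half-space when $h(\cdot;\zeta)$ is affine.

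If all cuts are kept, $\mathcal O(d/\epsilon)$ samples give a minimizer that violates at most an $\epsilon$-fraction of the constraints [Campi and Garatti, 2008]. With a fixed cap, almost every cut must be discarded, although it may become important later.

**Major Contributions.** We determine the cost of discarding.

1. FOAM stores $\mathcal O(d^3)$ cuts, independently of $\epsilon$. Each of $N$ agents draws $\mathcal O(d^2/(N\epsilon))$ samples in expectation (Theorem 1). This holds for convex problems in $d$ variables, and more generally whenever $d$ cuts determine each minimizer.
2. Consider any rule that keeps at most $M$ sampled cuts and returns the minimizer over some of them. It needs $\Omega(d^2/\epsilon)$ samples if $1/\epsilon\ge d^3M\min\{M,2^d\}$ (Theorem 2). FOAM is therefore optimal in this class for small $\epsilon$.
3. For weakly convex composite objectives with convex cuts, the same storage suffices to find an approximately stationary point with violation probability at most $\epsilon$ (Theorem 3).

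Throughout, $F$ is known to all agents, and relaxations over the stored cuts are solved exactly.

## 2 Related Works

**Sampled constraints.** The scenario approach solves one program containing all sampled cuts [Campi and Garatti, 2008]. Its sequential variants still solve programs whose worst-case size grows with $1/\epsilon$ [Chamanbaz et al., 2016]. Subgradient methods need little storage, but their bounds depend on Lipschitz constants and on a tolerance in the constraint values [Renegar and Zhou, 2021]. For linear programs in two variables, Gärtner et al. [2003] prove linear expected running time for a method that keeps only a basis. We know of no published method that combines storage independent of $\epsilon$ with $\mathrm{poly}(d)/\epsilon$ samples and has no geometric condition number.

**Small-space linear programming.** The closest work is the recursive algorithm of Clarkson [1995]. It solves a subsample, adds the violated constraints, and needs at most $d+1$ successful repetitions. Chan and Chen [2007] and Assadi et al. [2019] give multi-pass algorithms whose storage grows with the number of constraints.

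We take the recursion from Clarkson. Filtering fresh examples through earlier solutions is familiar from boosting [Schapire, 1990]. Our analysis also uses the counting argument of Clarkson and Shor [1989] and the ghost sample of Vapnik and Chervonenkis [1971]. Two ingredients are new. First, fresh samples on disjoint regions simulate repeated reading of one large sample that is never stored. Second, at most $d$ batches of cuts are alive across all recursion levels together.

**Decentralized polyhedral methods.** Agents exchange bases in constraints consensus [Notarstefano and Bullo, 2011] and in cutting-plane consensus [Bürger et al., 2014]. Chamanbaz et al. [2017] add random constraints and certify the solution at termination, without bounding the total number of samples.

## 3 The FOAM Algorithm

**Problem formulation.** Agent $i\in[N]$ draws independent cuts from a distribution $\mu_i$. We identify a cut $c$ with the closed set of points that satisfy it. Put

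$$\mu=\frac1N\sum_{i=1}^N\mu_i,\qquad V(z)=\mu\{c:z\notin c\},\qquad F^*=\inf\{F(z):z\in Z,\ V(z)=0\}.$$

Thus $V(z)$ is the violation probability of $z$. We make the usual measurability assumptions.

**Polyhedral approximation.** Order the points of $Z\subseteq\mathbb R^p$ by their $F$-values, and break ties lexicographically. Denote this total order by $\prec$. For a finite set $Q$ of cuts, let $z(Q)$ be the least point of $Z$ that satisfies $Q$. Two facts follow from the definition:

$$w\in Z,\ w\prec z(Q)\ \Longrightarrow\ w\text{ violates a cut of }Q,\tag{2}$$

$$B\subseteq Q,\ z(B)\text{ satisfies }Q\ \Longrightarrow\ z(Q)=z(B).\tag{3}$$

Let $\mathrm{basis}(Q)$ be a subset of $Q$ with at most $d$ cuts and the same minimizer, chosen by a fixed rule. Assumption 2 below guarantees that one exists.

**Algorithm design.** Fix an integer $s\ge1$, which trades storage for communication. The default is $s=1$. Set

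$$\rho=(4d+4)^s,\qquad \gamma=50d,\qquad \kappa=\rho\gamma .$$

The state is a set $S$ of cuts and a list $A$ of earlier minimizers, called *anchors*. Let $E(A)$ be the family of cuts satisfied by every anchor.

Data is accessed only through $\mathrm{Scan}(A,z,t)$. Each agent draws a Poisson number of fresh cuts, with mean $t/N$, and retains those in

$$\Gamma(A,z)=\{c\in E(A):z\notin c\}.\tag{4}$$

The retained cuts of all agents form a multiset $W$. It is a Poisson process with intensity $t\mu$ restricted to $\Gamma(A,z)$. The agents flood $W$ through the network, each holding at most $8\kappa+1$ of its members. If $|W|\le8\kappa$, they all learn $W$. Otherwise they all learn that $|W|>8\kappa$.

**Updating cutting planes.** Cuts are added in batches, with one anchor per batch. When a call returns, the cuts and anchors that it added are deleted, except for the cuts in its output.

**Algorithm 1** $\mathrm{FOAM}(S,A,t)$, executed by every agent

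```
1  if t ≤ γ: return basis(S)
2  loop
3      B ← FOAM(S, A, t/ρ)
4      if |Scan(A, z(B), t)| > 2κ: discard B and set B ← FOAM(S, A, t/ρ)
5      W ← Scan(A, z(B), t)
6      if W is empty or |W| > 8κ: return B
7      S ← S ∪ B ∪ W;  append z(B) to A
```

The scan in line 4 is only a test, and its cuts are discarded immediately. The filter (4) rejects every cut that an anchor violates, even if the current point also violates it. Such cuts have already had their chance to be sampled.

## 4 Discussion

**Definition 1** *($M$-cut method)* An $M$-cut method draws independent cuts from $\mu$. After each draw, it keeps at most $M$ cuts from among its store and the new cut. A discarded cut becomes available again only if it is redrawn. The output is $z(P)$ for a subset $P$ of the store. All decisions may depend on $\mu$, on the entire history, and on internal randomness.

For one agent, this class contains FOAM and every rule that removes inactive or old sampled cuts and solves its relaxation exactly. A network with identical $\mu_i$ belongs to it, with $M$ equal to the total storage.

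**Assumption 1** The set $Z$ is nonempty and closed. The function $F$ is real-valued and lower semicontinuous on $Z$, with bounded sublevel sets. Almost surely, every finite set of drawn cuts is satisfied by some point of $Z$.

**Assumption 2** Every finite set $Q$ of drawn cuts has a subset $B$ with $|B|\le d$ and $z(B)=z(Q)$, where $d\ge1$.

Under Assumption 1, this holds with $d=p$ when $Z$, $F$ and the cuts are convex (Lemma 1).

**Assumption 3** The agents have distinct identifiers and know a number $D$ such that flooding from any agent, starting in any round, reaches all agents within $D$ rounds. The graph may be directed and time-varying.

**Theorem 1** *(Complexity of FOAM)* Under Assumptions 1–3, let $\epsilon\in(0,1)$. The call $\mathrm{FOAM}(\emptyset,\emptyset,\gamma/\epsilon)$ gives all agents the same set $B$ of at most $d$ drawn cuts, with the following guarantees.

a) $F(z(B))\le F^*$ almost surely, and $V(z(B))\le\epsilon$ with probability at least $1-e^{-2d}$.

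b) No agent ever stores more than $(d+1)(d+8\kappa+1)$ cuts. This is $\mathcal O(d^{s+2})$ for fixed $s$.

c) Each agent draws at most $200d(d+1)/(N\epsilon)$ cuts in expectation.

d) There are at most $(4d+4)\epsilon^{-1/s}$ scans, each using $D$ communication rounds. The same bound holds for the number of basis computations per agent.

For any $\beta\in(0,1)$, repetition with validation reduces the failure probability to $\beta$. The storage is unchanged, and each agent draws $\mathcal O\big((d^2+\log(1/\beta))/(N\epsilon)\big)$ cuts in expectation.

**Theorem 2** *(Cost of bounded storage)* Let $d\ge2$, $M\ge1$ and

$$1/\epsilon\ \ge\ d^3M\min\{M,2^d\}.$$

There is an instance in $\mathbb R^d$, with a polytope $Z$, a linear $F$ and jointly feasible half-space cuts, that has the following property. Every $M$-cut method has probability at most $1/4$ of returning a point with $V\le\epsilon$ within $d^2/(5000\epsilon)$ draws.

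For success probability $1/2$, the optimal expected sample complexity of $M$-cut methods is therefore

$$\Theta(d^2/\epsilon)\qquad\text{whenever}\qquad Cd^3\le M\le\max\Big\{\frac1{\sqrt{d^3\epsilon}},\ \frac1{d^32^d\epsilon}\Big\},$$

where $C$ is an absolute constant. Within this whole range, more storage saves at most a constant factor. By contrast, storing $\mathcal O(d/\epsilon)$ cuts allows $\mathcal O(d/\epsilon)$ samples.

The next result covers objectives $F=G+R$ with $G$ nonconvex and $L$-smooth, and $R$ convex and continuous.

**Theorem 3** *(Nonconvex composite objectives)* Let Assumptions 1 and 3 hold, with $Z\subset\mathbb R^d$ compact and convex and with convex cuts. Suppose $F$ is continuous, $F+\frac L2\|\cdot\|^2$ is convex, and $\max_ZF-\min_ZF\le\Delta$, where $L,\Delta>0$. Let $\xi>0$, $\epsilon,\beta\in(0,1)$ and $K=\lceil2L\Delta/\xi^2\rceil$.

Storing $\mathcal O(d^3)$ cuts each, the agents can find a set $B$ of at most $d$ drawn cuts, a point $z\in Z$ satisfying $B$, and a vector $g$ with $\|g\|\le\xi$ such that

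$$F(z')\ge F(z)+\langle g,z'-z\rangle-\tfrac L2\|z'-z\|^2\quad\text{for all }z'\in Z\text{ satisfying }B.\tag{5}$$

Moreover, $V(z)\le\epsilon$ with probability at least $1-\beta$. Each agent draws $\mathcal O\big(K^2(d^2+\log(K/\beta))/(N\epsilon)\big)$ cuts in expectation.

Theorem 1 also applies outside bilevel optimization. For a feasible linear program on a polytope $Z$ with $n$ further constraints, take $\mu$ uniform and $\epsilon=1/(2n)$. With probability at least $1-e^{-2d}$, FOAM finds the exact optimum, using $\mathcal O(d^2n)$ expected constraint reads and storing $\mathcal O(d^3)$ constraints. Applied to the hard-margin support vector machine, it learns a half-space from strictly separable data while storing $\mathcal O(d^3)$ examples, with no dependence on the margin.

All proofs are in the supplementary material below.

## 5 Conclusion

A polyhedral method can have a storage cap that is independent of the accuracy. In the convex case $\mathcal O(d^3)$ cuts suffice, and for small $\epsilon$ the cost among methods that keep or drop sampled cuts is a factor $\Theta(d)$ in samples. We do not claim that the storage or communication bounds are optimal. Theorem 2 does not cover methods that aggregate cuts or return other points, and their optimal sample complexity remains open.

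# Supplementary Material

## A Proof of Theorem 1

### A.1 Preliminaries

The first lemma is standard.

**Lemma 1** Under Assumption 1, if $Z\subseteq\mathbb R^p$, $F$ and the cuts are convex, then Assumption 2 holds with $d=p$.

*Proof.* The set $H=\{w\in Z:w\prec z(Q)\}$ is convex. Indeed, a proper convex combination of two of its points has value at most $F(z(Q))$. If equality holds, both points have that value. Both are then lexicographically smaller than $z(Q)$, and so is the combination.

The set $H$ and the cuts of $Q$ have no common point. By Helly's theorem, at most $p+1$ of these sets already have no common point. One of them is $H$, because $Q$ is feasible. The others form the required set $B$. ∎

**Implementing a scan.** Label each retained draw by its agent and a serial number. In each round, an agent merges the incoming draws with its own, one at a time, and keeps at most $8\kappa+1$ distinct labels.

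By induction on the rounds, an agent either holds $8\kappa+1$ draws, or holds every retained draw of every agent whose messages have reached it. After $D$ rounds, either all agents hold $W$ and $|W|\le8\kappa$, or all know that $|W|>8\kappa$. The agents therefore make identical decisions, and it suffices to analyze one execution.

### A.2 Storage and cost

Call a state $(S,A)$ *admissible* if

- (i) every anchor $w$ satisfies $w\prec z(S)$, and
- (ii) every cut of $S$ is violated by at most one entry of $A$.

The empty state is admissible.

**Lemma 2** An admissible state has $|A|\le d$. A call started in an admissible state $(S,A)$ visits only admissible states, including in its recursive calls, and performs at most $d+1$ iterations. Its output $B$ satisfies

$$|B|\le d,\qquad B\subseteq S\cup E(A),\qquad z(B)\text{ satisfies }S.\tag{6}$$

*Proof.* By (i) and (2), each anchor violates a cut of $\mathrm{basis}(S)$. By (ii), these cuts are distinct. Hence $|A|\le d$.

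For the other claims, use induction on the number of recursion levels. They are clear in line 1. Consider an iteration that starts in an admissible state $(S,A)$. By induction, the set $B$ reaching line 5 satisfies (6). Put $w=z(B)$, so that $z(S)\preceq w$.

Suppose line 7 produces $(S',A')$. Then $S'$ contains $B$ and a cut violated by $w$, so $w\prec z(S')$. Together with $z(S)\preceq w$, this proves (i) for all anchors.

The cuts of $S\cup B$ are satisfied by $w$. They lie in $S\cup E(A)$, so each is violated by at most one old anchor. The cuts of $W$ are violated by no old anchor. This proves (ii).

Line 7 can thus be executed at most $d$ times. Finally, $S\subseteq S'$ and $S'\cup E(A')\subseteq S\cup E(A)$. So (6) for the last iteration implies (6) for the initial state. ∎

The current list $A$ contains the anchors of all unfinished calls. Each anchor accounts for at most $d+8\kappa$ stored cuts. A suspended call holds no other cuts. The running call also holds $B$ and a scan buffer of size at most $8\kappa+1$. Since $|A|\le d$, part b) follows.

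The recursive calls of a call with parameter $t$ embed in a fixed finite tree $\mathcal T$. A node $\nu$ at depth $j$ has parameter $t_\nu=t/\rho^j$. If $t_\nu>\gamma$, it has $2d+2$ children, indexed by the iteration and by line 3 or 4. Since $\rho\ge2(2d+2)$,

$$\sum_{\nu\ne\mathrm{root}}t_\nu\le t\sum_{j\ge1}2^{-j}=t.\tag{7}$$

Each node makes at most $2d+2$ scans, so the parameters of all scans sum to at most $4(d+1)t$. Taking $t=50d/\epsilon$ and dividing by $N$ proves c).

For this $t$, the leaves have depth $\ell=\lceil\log_\rho(1/\epsilon)\rceil$. The number of scans and the number of leaves are each at most

$$2(2d+2)^\ell\le(4d+4)\epsilon^{-1/s}.$$

This proves d).

### A.3 The sample that is never stored

Fix a call with $t>\gamma$ and admissible initial state $(S_0,A_0)$, and put $E_0=E(A_0)$. In the analysis, the result of a scan means the whole multiset $W$, even when the buffer overflows.

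Within any one call, the regions scanned in line 5 are disjoint subsets of $E_0$. Indeed, the cuts of one region are violated by the anchor that is appended next, and the cuts of all later regions are satisfied by it.

For each node $\nu\in\mathcal T$, define $R_\nu$ as the superposition of two parts:

- the results of the line-5 scans of $\nu$;
- a fresh Poisson process of intensity $t_\nu\mu$ on the part of $E_0$ that these scans did not cover.

The second part is drawn after the execution and is used only in the analysis. If $\nu$ was never executed, it covers all of $E_0$.

**Lemma 3** The $R_\nu$ are independent Poisson processes on $E_0$ with intensities $t_\nu\mu$.

*Proof.* Fix measurable functions $f_\nu\ge0$. List the line-5 scans in their order of execution, followed by the added processes. Suppose a piece $W$ in this list belongs to node $\nu$ and has region $\Gamma$. The region is determined before $W$ is drawn. Conditionally on the past, the factor

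$$\exp\Big(-\sum_{c\in W}f_\nu(c)+t_\nu\int_\Gamma(1-e^{-f_\nu})\,d\mu\Big)$$

therefore has mean one. The number of pieces is bounded, so the product of all factors has mean one. The regions of each node partition $E_0$. Hence

$$\mathbb E\exp\Big(-\sum_\nu\sum_{c\in R_\nu}f_\nu(c)\Big)=\prod_\nu\exp\Big(-t_\nu\int_{E_0}(1-e^{-f_\nu})\,d\mu\Big).$$

This is the joint Laplace functional of the claimed processes. ∎

Write $V_A(z)=\mu(\Gamma(A,z))$.

**Lemma 4** The probability that the call returns with $W$ empty and $V_{A_0}(z(B))>\gamma/t$ is at most $e^{-2d}/2$.

*Proof.* Let $R=R_{\mathrm{root}}$, and let $U$ be the superposition of the other $R_\nu$. By (7), we may add independent points to $U$ to make its intensity $t\mu$. Let $R'$ be a third Poisson process of this intensity on $E_0$, independent of everything else.

Suppose the call returns with $W$ empty, and put $w=z(B)$. This point has two properties.

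First, *$w$ satisfies all of $R$*. The earlier line-5 results of the root belong to the final $S$, which $w$ satisfies by (6). The last result is empty. Every cut in the uncovered part of $E_0$ is satisfied by all anchors and by $w$.

Second, *$w=z(S_0\cup T)$ for some $T\subseteq R\cup U$ with $|T|\le d$*. Take $T=B\setminus S_0$. New cuts enter only through line 5, so $T\subseteq R\cup U$. The identity follows from (3) and (6).

Now condition only on the superposition $\Pi$ of $R$, $U$ and $R'$, treating repeated cuts as distinct points. By Lemma 3, each point of $\Pi$ belongs to $R$ independently with probability $1/3$. Let

$$\mathcal Y=\{z(S_0\cup T):T\subseteq\Pi,\ |T|\le d\},$$

and let $n(y)$ be the number of points of $\Pi$ violated by $y\in\mathcal Y$.

Form an auxiliary set $\Pi'$ by keeping each point of $\Pi$ independently with probability $1/6$. If a defining set $T$ of $y$ is kept and all violators of $y$ are dropped, then $z(S_0\cup\Pi')=y$ by (3). These events are disjoint for different $y$, so

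$$\sum_{y\in\mathcal Y}6^{-d}(5/6)^{n(y)}\le1.$$

A given $y$ satisfies $R$ with probability $(2/3)^{n(y)}=(5/6)^{n(y)}(4/5)^{n(y)}$. Therefore

$$\Pr\big[\text{some }y\in\mathcal Y\text{ satisfies }R\text{ and has }n(y)\ge25d\big]\le6^d(4/5)^{25d}.\tag{8}$$

Finally, condition instead on the execution and on $R$ and $U$. On the event in the lemma, the number of points of $R'$ violated by $w$ is Poisson with mean above $50d$. By Chebyshev's inequality, it is at least $25d$ with probability at least $1/2$, and then the event in (8) occurs. The required probability is thus at most

$$2\cdot6^d(4/5)^{25d}\le2e^{-3.7d}\le e^{-2d}/2.\qquad∎$$

### A.4 Accuracy

**Lemma 5** For every admissible $(S,A)$ and every $t>0$, the output of $\mathrm{FOAM}(S,A,t)$ satisfies

$$\Pr\big[V_A(z(B))>\gamma/t\big]\le\delta:=e^{-2d}.$$

*Proof.* The claim is trivial for $t\le\gamma$. Assume that it holds for $t/\rho$. By Lemma 4, it suffices to bound by $\delta/2$ the probability of returning with $|W|>8\kappa$.

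A Poisson variable $X$ with mean $\lambda$ satisfies

$$\Pr[X\ge2\lambda]\le e^{-\lambda/3},\qquad \Pr[X\le\lambda/2]\le e^{-\lambda/8}.\tag{9}$$

It is also stochastically increasing in $\lambda$. Put $\eta=e^{-\kappa/3}$.

Condition on the start of an iteration, with current anchors $A$. Call $tV_A(z(B))$ the *load* of a candidate $B$. This is the mean size of its scan. By induction, each candidate has load above $\kappa$ with conditional probability at most $\delta$. By (9):

- The first candidate is rejected with probability at most $\delta+\eta$.
- The probability that it is accepted with load above $4\kappa$ is at most $\eta$.
- A candidate with load at most $4\kappa$ gives $|W|>8\kappa$ with probability at most $\eta$.

The iteration therefore overflows with probability at most

$$(\delta+\eta)\delta+2\eta\le\delta^2+3\eta.$$

There are at most $d+1$ iterations, and $\kappa\ge400d$. Since $(d+1)\delta\le2e^{-2}<0.28$, we get $(d+1)(\delta^2+3\eta)\le\delta/2$. ∎

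Lemma 5 for the empty state gives the violation bound in a). Every fixed point with $V=0$ almost surely satisfies all drawn cuts. Applying this to a minimizing sequence gives $F(z(B))\le F^*$.

**Higher confidence.** In attempt $i=1,2,\ldots$, run FOAM with accuracy $\epsilon/4$. Test its output $z$ by $n_i=i+\lceil\log_2(1/\beta)\rceil$ calls of $\mathrm{Scan}(\emptyset,z,48/\epsilon)$. Accept if more than half of the scans have size at most 24.

If $V(z)\le\epsilon/4$ or $V(z)>\epsilon$, each scan gives the wrong indication with probability at most $e^{-4}$, by (9). The vote is then wrong with probability at most $(2e^{-2})^{n_i}\le2^{-n_i}$. The total probability of accepting a point with $V>\epsilon$ is at most $\sum_i2^{-n_i}\le\beta$.

Each attempt is accepted with probability at least $\frac34(1-e^{-2})>\frac12$. Summing the costs of the attempts gives the last statement of Theorem 1. ∎

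## B Proof of Theorem 2

**The instance.** Put $r=\lfloor d/2\rfloor$ and $n=\lfloor1/(2r\epsilon)\rfloor$. The hypothesis gives

$$n\ge\frac1{4r\epsilon}\ge2r^2M\min\{M,2^d\}\ge r.\tag{10}$$

Let $Z_0=\operatorname{conv}\{(a,a^2):a=0,\ldots,n\}$ and $Z=Z_0^r$, with coordinates $(u_1,v_1,\ldots,u_r,v_r)$. If $d$ is odd, append a coordinate fixed at zero. Set $(u_0,v_0)=(1,1)$. Let $\mu$ be the law of the cut

$$c(j,b,a):\qquad u_j\ \ge\ a-n\,(v_{j-1}-2b\,u_{j-1}+b^2),$$

where $(j,b,a)$ is uniform on $[r]\times[n]\times[n]$. We regard each draw as carrying its index.

The expression in parentheses is affine in $(u_{j-1},v_{j-1})$ and equals $(a'-b)^2$ at the vertex $(a',a'^2)$. It is therefore nonnegative on $Z_0$. So $(u_j,v_j)=(n,n^2)$ satisfies all cuts of layer $j$, whatever the earlier coordinates are.

It follows that the cuts are jointly feasible, and that lexicographic minimization proceeds one layer at a time. For a set $P$ of cuts, the lexicographic minimizer has $(u_j,v_j)=(a_j,a_j^2)$, where

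$$a_0=1,\qquad a_j=\max\big(\{0\}\cup\{a:c(j,a_{j-1},a)\in P\}\big).$$

Here we used that cuts with $b\ne a_{j-1}$ have a nonpositive right-hand side.

Only finitely many polytopes arise from the sets $P$. For sufficiently small $\theta>0$, the linear objective $F(z)=\sum_i\theta^iz_i$ has the lexicographic minimizer as its unique minimizer on each of them. Fix such an $F$. Then

$$V(z(P))=\frac1{rn^2}\sum_{j:\,a_{j-1}\ge1}(n-a_j).\tag{11}$$

**Paths.** A *$j$-path* is a sequence of draws

$$c(1,1,a_1),\ c(2,a_1,a_2),\ \ldots,\ c(j,a_{j-1},a_j)\qquad\text{with}\qquad\sum_{i\le j}(n-a_i)\le n.$$

It *ends* at $a_j$, and the empty path ends at 1. A path is *ordered* if its draws occurred in this order.

Suppose $V(z(P))\le\epsilon$. Since $\epsilon\le1/(2rn)$, the sum in (11) is at most $n/2$. Starting from $a_0=1$, induction shows that every $a_j$ is positive. Hence $P$ contains an $r$-path.

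Let $T=\lfloor d^2/(5000\epsilon)\rfloor$. By $d\le3r$ and (10), we have $T\le r^3n/128$. We show that the store is unlikely to contain an $r$-path at any time during the first $T$ draws. If the method stops earlier, let the draws continue and be discarded.

**Ordered paths are rare.** For $j\le r$, the number of allowed tuples $(a_1,\ldots,a_j)$ is at most $\binom{n+j}{j}\le(2n)^j/j!$. The expected number of ordered $j$-paths among the $T$ draws is therefore at most

$$\binom Tj\frac{(2n)^j}{j!}\,(rn^2)^{-j}\le\frac{\lambda^j}{(j!)^2},\qquad\text{where }\lambda=\frac{2T}{rn}\le\frac{r^2}{64}.$$

Since $r!\ge(r/e)^r$, an ordered $r$-path exists with probability at most $(e^2/64)^r\le1/8$. The expected number of ordered paths of all lengths, including the empty path, is at most

$$\sum_{j\ge0}\frac{\lambda^j}{(j!)^2}\le e^{2\sqrt\lambda}\le e^{r/4}.\tag{12}$$

**Unordered paths require a coincidence.** Call a draw $c(j,b,a)$ a *shortcut* if, just before it, the store contains both an ordered $(j-1)$-path ending at $b$ and a cut of the form $c(j+1,a,\cdot)$.

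Suppose the store ever contains an unordered $r$-path, drawn at times $\tau_1,\ldots,\tau_r$. Let $j$ be the first index with $\tau_{j+1}<\tau_j$. Just before time $\tau_j$, the store contained the draws from times $\tau_1<\cdots<\tau_{j-1}$ and from time $\tau_{j+1}$. So the draw at time $\tau_j$ was a shortcut.

Before any draw, consider the pairs $(j,b)$ for which a stored ordered $(j-1)$-path ends at $b$. There are at most $M+1$ of them, because the last cut of a nonempty path determines its pair. By (12), their expected number is also at most $e^{r/4}$. For each pair, at most $M$ values of $a$ produce a shortcut.

The next index is uniform and independent of the past. By (10), the probability of any shortcut is at most

$$\frac{TM\min\{M+1,e^{r/4}\}}{rn^2}\le\frac{r^2M\min\{M,2^d\}}{64n}\le\frac1{128}.$$

The method therefore succeeds within $T$ draws with probability at most $1/8+1/128<1/4$. ∎

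## C Proof of Theorem 3

For $w\in Z$, the objective $F_w=F+\frac L2\|\cdot-w\|^2$ is convex, so Lemma 1 and Theorem 1 apply to it. Every run below uses $s=1$, accuracy $\epsilon/(K+1)$ and failure probability $\beta/(K+1)$.

Obtain $z_0$ from one run with an arbitrary center $w$. For $j=1,\ldots,K$, obtain $z_j$ and its cuts $B_j$ from a run with objective $F_{z_{j-1}}$. In this run, replace every drawn cut that $z_{j-1}$ violates by the trivial cut $\mathbb R^d$. Trivial cuts can be omitted from $B_j$.

A cut violated by $z_j$ was either replaced or is counted in the violation probability of run $j$. If all runs succeed, then

$$V(z_0)\le\frac{\epsilon}{K+1},\qquad V(z_j)\le V(z_{j-1})+\frac{\epsilon}{K+1}.$$

Thus, with probability at least $1-\beta$, we have $V(z_j)\le\epsilon$ for all $j\le K$.

The point $z_{j-1}$ satisfies $B_j$, so

$$F(z_j)+\tfrac L2\|z_j-z_{j-1}\|^2\le F(z_{j-1}).$$

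Summing over $j$ shows that some $j\le K$ has $L^2\|z_j-z_{j-1}\|^2\le2L\Delta/K\le\xi^2$. Stop at the first $j$ with $L\|z_j-z_{j-1}\|\le\xi$, and return

$$z=z_j,\qquad B=B_j,\qquad g=L(z_{j-1}-z_j).$$

Every $z'\in Z$ satisfying $B$ has $F_{z_{j-1}}(z')\ge F_{z_{j-1}}(z)$. Expanding the squares gives (5).

Only the current center is carried from one run to the next, so the storage remains $\mathcal O(d^3)$ cuts. Adding the costs of at most $K+1$ runs gives the sample bound. ∎
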